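# Kullback-Leibler monotonicity of posteriors and a characterization of Pólya Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a Pólya Tree prior, the posterior expected Kullback-Leibler divergence from the true distribution is a supermartingale. We determine all priors with this property on a finite sample space, with no assumption on their smoothness or on the shape of their support. They describe independent Beta coins observed through a missing-at-random mechanism. If the support has nonempty interior, the prior is a Pólya Tree, on a tree that is not given in advance. Among priors on densities with large support, only Pólya Trees have the property at every resolution. Under moment bounds, no other tail-free prior with large support has it for the full divergence.

## 1 Introduction

Pólya Trees (Mauldin, Sudderth and Williams, 1992; Lavine, 1992) build a random distribution by splitting mass along a tree with independent Beta variables. They are usually chosen because their posteriors are easy to compute. Corrêa, Stern and Stern (2025) found that they also have an exact frequentist property: given the past, a new observation never moves the posterior away from the truth on average.

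Let $\mathbf X_n=(X_1,\dots,X_n)$ be i.i.d. with density $f_0$, and let $\Pi$ be a prior for a density $\theta$. Write $K(f_0,\theta)=\int f_0\log(f_0/\theta)$ and

$$K_n=\mathbb E[K(f_0,\theta)\mid \mathbf X_n].$$

We call $\Pi$ **monotone** if, for every $f_0$, the sequence $K_n$ is finite and

$$\mathbb E_0[K_{n+1}\mid\mathbf X_n]\le K_n ,\tag{1}$$

where $\mathbb E_0$ is expectation under $f_0$.

Corrêa, Stern and Stern prove (1) for Pólya Trees and use it to pass from convergence in mean to strong consistency. They regard the property as desirable for nonparametric priors. They also suggest that several of their arguments may extend to spike-and-slab and rubbery Pólya Trees.

This paper asks which priors are monotone. Inequality (1) mentions no tree, no independence and no conjugacy, yet it determines the form of the prior. We state the results informally here and precisely in Section 3.

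**Theorem 1.** *A prior on a finite sample space is monotone if and only if an observation can be generated as follows: toss coins whose biases have independent Beta priors, then hide some of the results by a known missing-at-random mechanism. These are also exactly the priors whose predictive distribution is a penalized maximum likelihood estimator for all weighted samples.*

Some of these priors cannot be described by any tree. A tree appears as soon as the support is large.

**Theorem 2.** *A prior on a finite sample space whose support has nonempty interior is monotone if and only if it is a Pólya Tree.*

The same rigidity holds for random densities.

**Theorem 3.** *A prior on densities with large support is monotone at every level of a refining sequence of partitions if and only if it is a Pólya Tree. For tail-free priors with suitable moments, monotonicity of the full divergence is enough.*

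Thus the supermartingale argument does not extend to the spike-and-slab and rubbery variants.

Section 2 contains the definitions. Section 3 states the results, compares them with earlier work and outlines the arguments. Section 4 records what remains open. Complete proofs are in the appendices.

## 2 Basic definitions

### 2.1 Pólya Trees and Beta coin priors

Except where random densities are considered, $\mathcal X$ is a finite set with $k\ge2$ elements. We use the following notation.

- $\Delta$ is the set of strictly positive probability vectors on $\mathcal X$. A prior is any probability measure on $\Delta$. The truth $f_0$ ranges over all of $\Delta$, whether or not it lies in the support of the prior.
- For $\mu\in\mathbb R^k$ and $A\subset\mathcal X$, we write $\mu(A)=\sum_{x\in A}\mu_x$. The indicator vector of $A$ is $1_A$, and $e_x=1_{\{x\}}$.
- $\partial_x=\partial/\partial\mu_x$ and $\mathsf D_{xz}=\partial_x\partial_z(\partial_x-\partial_z)$.
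- For $\mu\in[0,\infty)^k$, we put $\theta^\mu=\prod_x\theta_x^{\mu_x}$ and $Z(\mu)=\mathbb E[\theta^\mu]$. The posterior given the counts $\mu$ is $\Pi_\mu(d\theta)=\theta^\mu\,\Pi(d\theta)/Z(\mu)$.
- $m(\mu)$ is the predictive distribution, $m_x(\mu)=Z(\mu+e_x)/Z(\mu)$.

A **binary tree** on $\mathcal X$ is obtained by splitting $\mathcal X$ into two nonempty sets and repeating until only singletons remain. A prior is a **Pólya Tree** if, for some binary tree, the ratios $\theta(A_0)/\theta(A)$ at its splits $A=A_0\cup A_1$ are independent Beta variables. The parameters are arbitrary positive numbers. These laws are also called Dirichlet-tree distributions (Dennis, 1991), and they include the Dirichlet distributions.

A **coin model** with $d\ge0$ coins consists of weights $b_x>0$ and, for each $i\le d$, two disjoint nonempty sets $A_{i0},A_{i1}\subset\mathcal X$, such that the polynomials

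$$p_x(y)=b_x\prod_{i:\,x\in A_{i0}}y_i\prod_{i:\,x\in A_{i1}}(1-y_i)\tag{2}$$

satisfy $\sum_xp_x(y)=1$ identically. A **Beta coin prior** is the law of $p(Y)$, where the $Y_i\sim\mathrm{Beta}(\alpha_{i0},\alpha_{i1})$ are independent. The case $d=0$ gives the point masses. A Pólya Tree has one coin for each split.

To interpret (2), toss $d$ coins, where coin $i$ shows $0$ with probability $y_i$. An outcome $x$ reports that coin $i$ shows $0$ if $x\in A_{i0}$, reports that it shows $1$ if $x\in A_{i1}$, and otherwise hides it. Among the reports compatible with the tosses, choose $x$ with probability $b_x$. These probabilities add to one, by (2) at the vertices of the cube. They do not depend on the hidden coins, so the data are missing at random in the sense of Rubin (1976).

Write $A_i=A_{i0}\cup A_{i1}$. Since $\sum_xp_x$ does not depend on $y_i$, we have $p(A_{i0})/y_i=p(A_{i1})/(1-y_i)$. Hence

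$$y_i=p(A_{i0})/p(A_i),\tag{3}$$

and $p$ is injective on $(0,1)^d$.

### 2.2 Regularity conditions for random densities

These conditions are used only in Theorem 3. Let $(\mathcal X,\lambda)$ be a probability space. Let $\mathcal P_0=\{\mathcal X\},\mathcal P_1,\dots$ be refining finite partitions into cells of positive measure that generate its $\sigma$-algebra. Let $\theta$ be a jointly measurable, positive random density. Put $\theta(B)=\int_B\theta\,d\lambda$ and $\theta^{(j)}=(\theta(B))_{B\in\mathcal P_j}$. The divergence at resolution $j$ is

$$K^{(j)}(f_0,\theta)=\sum_{B\in\mathcal P_j}f_0(B)\log\frac{f_0(B)}{\theta(B)} .$$

It increases to $K(f_0,\theta)$ as $j\to\infty$.

The prior is a **Pólya Tree along** $(\mathcal P_j)$ if the vectors $(\theta(C\mid B))_{C\in\mathcal P_{j+1},\,C\subset B}$, for $j\ge0$ and $B\in\mathcal P_j$, are independent finite Pólya Trees. When each cell splits in two, this is the usual definition.

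**Assumption 1** (Large support). For every $j$, the support of $\theta^{(j)}$ has nonempty interior in the simplex, and $\mathbb E|\log\theta(B)|<\infty$ for all $B\in\mathcal P_j$.

**Assumption 2** (Tail-free, with moments). For every $j$, the vector $\theta^{(j)}$ is independent of the family of conditional densities $(\theta(\cdot\mid B))_{B\in\mathcal P_j}$. Also, $\sup_x\mathbb E[\theta(x)^s+\log^2\theta(x)]<\infty$ for every $s\ge1$.

The moment bounds hold, for example, for dyadic partitions when the splits along each branch are independent, those at level $l$ are mixtures of $\mathrm{Beta}(a_l,a_l)$ and a point mass at $1/2$, and $\sum_l1/a_l<\infty$.

## 3 Main results

**Theorem 1** (Classification). *For a prior $\Pi$ on $\Delta$, the following are equivalent.*

*(a) $\Pi$ is monotone.*

*(b) There is $n_0\ge1$ such that (1) holds for every $f_0\in\Delta$ and every sample in which each outcome occurs at least $n_0$ times.*

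*(c) There is $\varphi:\Delta\to[-\infty,\infty)$, not identically $-\infty$, such that $m(\mu)$ maximizes $\mu\cdot\log\theta+\varphi(\theta)$ for every $\mu\in(0,\infty)^k$.*

*(d) $\Pi$ is a Beta coin prior.*

The implication (d)$\Rightarrow$(a) is the computation of Corrêa, Stern and Stern (2025, Theorem 3), applied to each coin. The contribution here is the converse. By (b), every other prior violates (1) at arbitrarily large sample sizes.

Several earlier results concern other forms of monotonicity. The posterior probability of the true parameter is a submartingale under every prior (see Hart and Rinott, 2022). Bayes risks decrease when the truth is averaged over the prior (see Viering and Loog, 2021). Sellke and Yin (2025) prove that the expected divergence of certain maximum likelihood estimators decreases. We know of no earlier converse to (1).

Condition (c) relates to a question from inverse problems. For Gaussian noise and some other noise models, every posterior mean solves a penalized least squares problem (Gribonval and Nikolova, 2018). Okudo and Yano (2023) match posterior means with posterior modes asymptotically. Theorem 1 shows when the match is exact for multinomial sampling.

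**Theorem 2** (Characterization of Pólya Trees). *Suppose that the support of $\Pi$ has nonempty interior in $\Delta$. Then $\Pi$ is monotone if and only if it is a Pólya Tree.*

Conjugate priors have been characterized by linear posterior means (Diaconis and Ylvisaker, 1979), by sufficientness postulates (Zabell, 1982; Walker and Muliere, 1997, 1999), and by parameter independence (Geiger and Heckerman, 1997). In those results a sufficient statistic, a partition or an independence structure is part of the hypothesis. In Theorem 2 the tree is part of the conclusion.

**Theorem 3** (Random densities). *Under Assumption 1, the following are equivalent.*

*(a) For every $j$ and every bounded density $f_0$, the sequence $\mathbb E[K^{(j)}(f_0,\theta)\mid\mathbf X_n]$ is a supermartingale.*

*(b) $\Pi$ is a Pólya Tree along $(\mathcal P_j)$.*

*If Assumption 2 also holds, they are equivalent to:*

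*(c) For every bounded density $f_0$, the sequence $\mathbb E[K(f_0,\theta)\mid\mathbf X_n]$ is a supermartingale.*

### 3.1 Classification theorem

Let $R_{xz}(\mu)=\partial_z\log m_x(\mu)$. This is the change in the posterior mean of $\log\theta_z$ caused by observing $x$. If the sample has counts $\mu$, then

$$K_n-\mathbb E_0[K_{n+1}\mid\mathbf X_n]=f_0^\top R(\mu)f_0 .\tag{4}$$

The right side vanishes at $f_0=m(\mu)$ for every prior. For a monotone prior this point is a minimum. The first-order condition leads to

$$m(\mu+t\,m(\mu))=m(\mu),\qquad t\ge0.\tag{5}$$

In words, training on the current prediction leaves the prediction unchanged.

Equation (5) lets us move any local question to large samples, where one observation is a small perturbation. There, exchangeability becomes a third-order differential equation for the maximized log-likelihood. The equation contains an unknown antisymmetric term, because $m$ is not yet known to maximize a penalized likelihood.

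The main step, Proposition 1 in Appendix A, shows that this term vanishes and solves the equation. We follow the lines in (5) backwards, allowing negative counts, until the observed information becomes singular. At such counts the likelihood is constant on a submodel. That submodel is log-linear, its linear space is spanned by indicators, and two disjoint indicators in that space give a coin. We remove the coin and repeat.

**Example 1.** A discrete Bayesian network with independent Dirichlet priors on its conditional distributions is monotone. Stick-breaking writes each Dirichlet vector in terms of Beta coins, and an observation uses each coin at most once.

**Example 2.** With $\bar y_i=1-y_i$, the vector

$$p(y)=(y_1\bar y_2,\;y_2\bar y_3,\;y_3\bar y_1,\;y_1y_2y_3,\;\bar y_1\bar y_2\bar y_3)$$

is a coin model. Each coin is hidden in some outcome, so none can serve as the root of a tree. Non-sequential missingness of this kind was studied by Gill and Robins (1997).

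**Example 3.** The Hardy–Weinberg curve $(y^2,2y\bar y,\bar y^2)$ carries no monotone prior except point masses. Indeed, varying one coin in (2) traces a line segment, and this curve contains none. So neither conjugacy nor a rational maximum likelihood estimator (Huh, 2014; Duarte, Marigliano and Sturmfels, 2021) is sufficient.

### 3.2 Characterization of Pólya Trees

When the support has interior, substituting (3) into (2) gives an identity between products of linear forms in $\theta$. Unique factorization then arranges the coins into a tree.

For random densities, condition (a) of Theorem 3 forces the posterior mean of $\log\theta(B)$ to ignore the positions of the observations within cells. Theorem 2 then applies at each level, and the resulting trees can be joined.

**Example 4.** Spike-and-slab Pólya Trees (Castillo and Mismer, 2021) give the splits an atom. Rubbery Pólya Trees (Nieto-Barajas and Müller, 2012) make the splits within a level dependent. Under Assumptions 1 and 2, either modification destroys the supermartingale property.

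## 4 Conclusion

On a finite sample space, the supermartingale property holds exactly for Beta coin priors. Under large support it singles out Pólya Trees. Consistency proofs for other priors therefore cannot rely on (1) holding for every truth.

Two limits should be kept in mind. First, we have not classified the priors on an infinite sample space that are not tail-free and satisfy (1) only for the full divergence. Second, our results concern the exact conditional inequality. They do not measure the size of its failure, and they do not exclude that $\mathbb E_0[K_n]$ decreases for other priors.

## Appendix A. A rigidity result for likelihoods

A **penalized model** of dimension $d$ is a pair $(\xi,\phi)$ on a connected open set $U\subset\mathbb R^d$. Here $\xi:U\to\mathbb R^k$ is an analytic embedding with $\theta(u):=e^{\xi(u)}\in\Delta$, and $\phi:U\to\mathbb R$ is analytic. Primes on functions denote derivatives in $u$. For $\mu\in\mathbb R^k$, of any sign, put

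$$\ell(\mu,u)=\mu\cdot\xi(u)+\phi(u),\qquad s_x=\xi_x',\qquad J=-\ell'',\qquad I=\sum_x\theta_xs_xs_x^\top .$$

The $s_x$ span $\mathbb R^d$, so $I$ is positive definite. Differentiating $\sum_x\theta_x=1$ gives $\theta\cdot\xi'=0$ and $\theta\cdot\xi''=-I$.

The critical set $\Lambda=\{(\mu,u):\ell'(\mu,u)=0\}$ is an affine bundle over $U$. It is a connected analytic manifold of dimension $k$, with tangent spaces

$$T\Lambda=\Big\{(\dot\mu,\dot u):\ \sum_x\dot\mu_xs_x=J\dot u\Big\}.\tag{6}$$

The **shift** $(\mu,u)\mapsto(\mu+t\theta(u),u)$ preserves $\Lambda$ and replaces $J$ by $J+tI$.

Where $J$ is invertible, $\mu$ is a local coordinate on $\Lambda$, and $\partial_xu=a_x:=J^{-1}s_x$. The critical value $\Psi(\mu)=\ell(\mu,u(\mu))$ satisfies $\partial_x\Psi=\xi_x$ and $\partial_x\partial_z\Psi=s_x^\top J^{-1}s_z$. One more differentiation gives

$$\mathsf D_{xz}\Psi=Q_{xz}-Q_{zx},\qquad Q_{xz}=\ell'''(a_x,a_x,a_z)+2\xi_x''(a_x,a_z)+\xi_z''(a_x,a_x).\tag{7}$$

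This holds in any coordinates on $U$, and the $a_x$ transform as tangent vectors. Note that $\mathsf D_{xz}$ annihilates every function of a single sum $\mu(A)$.

**Proposition 1.** *Suppose that an analytic $2$-form $\sigma$ on $U$ satisfies*

$$\mathsf D_{xz}\Psi=\sigma(a_x,a_z)\qquad\text{for all }x,z\tag{8}$$

*on a nonempty open subset of $\Lambda\cap\{\det J\ne0\}$. Then $\sigma=0$. Moreover, there are a coin model $p$ with $d$ coins, real numbers $\alpha_{i0},\alpha_{i1}$, and coordinates $y$ on a nonempty open subset of $U$, in which*

$$\theta=p(y),\qquad\phi=\sum_i\big(\alpha_{i0}\log y_i+\alpha_{i1}\log(1-y_i)\big)+\mathrm{const}.\tag{9}$$

Steps 1 and 2 of the proof adapt the classical treatment of focal sets and of principal curvatures of constant multiplicity (see Cecil and Ryan, 2015). We also need the following lemma. Its conclusion is a special form of the Horn parametrization in Huh (2014).

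**Lemma 1.** *Let $\Psi$ be analytic near $\nu_0\in(0,\infty)^k$. Suppose that $\nu\cdot\nabla\Psi=\Psi$, that $\sum_xe^{\partial_x\Psi}=1$, and that $\mathsf D_{xz}\Psi=0$ for all $x,z$. Then*

$$\Psi(\nu)=\gamma\cdot\nu+\sum_{A\ne\emptyset}c_A\,\nu(A)\log\nu(A),\qquad\sum_Ac_A1_A=0,$$

*where $\gamma\in\mathbb R^k$ and the $c_A$ are integers. The $c_A$ depend continuously on $\nu_0$ and the derivatives of order $k$ of $\Psi$ at $\nu_0$. If they are not all zero, there are sets $A\subsetneq B$ with $c_Ac_B\ne0$.*

*Proof.* Since $\partial_x^2\partial_z\Psi=\partial_x\partial_z^2\Psi$, a partial derivative of $\Psi$ depends only on its order $n$ and on the set $S$ of variables involved. For $n\ge k$, every nonempty $S$ occurs. By Möbius inversion, the values at $\nu_0$ can be written uniquely as $\sum_{A\supset S}g_A^{(n)}$.

Derivatives of order $n$ are homogeneous of degree $1-n$. Euler's identity and uniqueness therefore give

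$$\nu_0(A)\,g_A^{(n+1)}=(1-n)\,g_A^{(n)} .$$

The derivatives of $t\log t$ at $t=\nu_0(A)$ satisfy the same recursion. So $g_A^{(n)}$ is a fixed multiple $c_A$ of the $n$th of them, and $c_A$ is determined by $g_A^{(k)}$ and $\nu_0$.

It follows that $\Psi-\sum_Ac_A\nu(A)\log\nu(A)$ is a polynomial. Its second derivatives are homogeneous of degree $-1$, so they vanish. The identity $\nu\cdot\nabla\Psi=\Psi$ now shows that its constant term is zero and that $\sum_Ac_A1_A=0$. The normalization becomes

$$\sum_xe^{\gamma_x}\prod_{A\ni x}\nu(A)^{c_A}=1 .\tag{10}$$

Continue (10) along a loop in $\mathbb C^k$ that winds once around the hyperplane $\nu(B)=0$ and around none of the others. The terms with $x\in B$, whose sum at $\nu_0$ is positive, are multiplied by $e^{2\pi ic_B}$. The other terms are unchanged. Hence $c_B\in\mathbb Z$.

If $c\ne0$, then some $c_B$ is negative. Identity (10) extends to the positive orthant, where each term is at most $1$. Take $\nu_x=\epsilon$ on $B$ and $\nu_x=1$ elsewhere, and let $\epsilon\downarrow0$. For $x\in B$ this gives $\sum_{A:\,x\in A\subset B}c_A\ge0$. Hence $c_A>0$ for some $A\subsetneq B$. ∎

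*Proof of Proposition 1.* We use induction on $d$, the case $d=0$ being trivial. By (7), equation (8) multiplied by $(\det J)^3$ is an analytic identity on $\Lambda$. So (8) holds wherever $J$ is invertible.

The eigenvalues of $I^{-1}J$ are real. Let $O\subset\Lambda$ be the set where the number of distinct eigenvalues is largest. It is open and shift invariant. On $O$ the eigenvalues are locally analytic and have locally constant multiplicities.

Choose any point of $O$ and any eigenvalue $\chi$ there, of multiplicity $q$. Shift the point to $(w_0,u_0)$, where $\chi=0$. Let $\Sigma$ be a small connected neighborhood of $(w_0,u_0)$ in $\{\chi=0\}$. The shift adds $t$ to $\chi$ and fixes $u$. Thus $\Sigma$ is a hypersurface of $\Lambda$ transverse to the shift, and its projection to $U$ is a submersion.

At $(w,u)\in\Sigma$ write $V=\ker J$. At the shifted point $(w+t\theta,u)$ we have

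$$a_x=t^{-1}\kappa_x+O(1)\qquad(t\to0),\tag{11}$$

where $\kappa_x$ is the $I$-orthogonal projection of $I^{-1}s_x$ onto $V$. The $\kappa_x$ span $V$, and they satisfy $\sum_x\theta_x\kappa_x=0$ and $\sum_x\theta_xI(\kappa_x,\kappa_x)=q$.

**Step 1: $\{0\}\times V$ is tangent to $\Sigma$.** For $h\in V$, the vector $(0,h)$ is tangent to $\Lambda$ by (6). Put $\delta(h)=d\chi(0,h)$. Differentiate the eigenvector equation along $(0,h)$ and pair it with a vector in $V$. This gives

$$\ell'''(h,h_1,h_2)=-\delta(h)\,I(h_1,h_2),\qquad h,h_1,h_2\in V .$$

Insert (11) into (7) and (8). The coefficient of $t^{-3}$ yields

$$\delta(\kappa_z)\,I(\kappa_x,\kappa_x)=\delta(\kappa_x)\,I(\kappa_z,\kappa_z).$$

Averaging over $x$ with weights $\theta_x$ gives $q\,\delta(\kappa_z)=0$. Hence $\delta=0$.

**Step 2: the leaves are log-linear.** By (6) and Step 1, the differential of the projection $(w,u)\mapsto w$ on $\Sigma$ has kernel $\{0\}\times V$. So the projection has constant rank $k-1-q$. After shrinking $\Sigma$, its image is a connected submanifold $F\subset\mathbb R^k$. Its fibers are $\{w\}\times L_w$, where the **leaf** $L_w\subset U$ is a connected $q$-dimensional manifold with tangent spaces $V$. Put $N_w=(T_wF)^\perp$, which has dimension $q+1$.

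On $\Lambda$ we have $d\ell=\xi\cdot d\mu$. Hence $\ell|_\Sigma$ is a function of $w$ alone, and its differential is $\dot w\mapsto\xi(u)\cdot\dot w$ for every $u\in L_w$. It follows that $\xi(L_w)$ lies in a single coset of $N_w$.

Also $\theta(u)\notin T_wF$. Otherwise $(\theta,\dot u)\in T\Sigma$ for some $\dot u$, and (6) gives $\dot u\in V$. By Step 1, $(\theta,0)$ would then be tangent to $\Sigma$, contrary to transversality.

So $(\xi(u)+N_w)\cap\log\Delta$ is a $q$-dimensional manifold near $\xi(u)$. By dimension,

$$\xi(L_w)=(\xi(u)+N_w)\cap\log\Delta\quad\text{near }\xi(u).\tag{12}$$

**Step 3: Lemma 1 applies to each leaf.** Regard $L=L_w$ as a model with zero penalty. Let $\Psi_L$ be its critical value for counts near $\theta=\theta(u)$, where $u\in L$.

Choose coordinates on $U$ in which $L$ is linear. The gradient $\ell'(w,\cdot)$ vanishes on $L$. So $\ell'''(w,u)$ vanishes whenever two of its arguments lie in $V$. At the shifted point, the third derivative is $\ell'''(w,u)+t\,\theta\cdot\xi'''$, and its first term contributes only $O(t^{-1})$ to (7). The coefficient of $t^{-2}$ in (7) is therefore formula (7) for the model $L$ at the counts $\theta$. Thus

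$$\mathsf D_{xz}\Psi_L(\theta)=\sigma(\kappa_x,\kappa_z).\tag{13}$$

We evaluate this in convenient coordinates on $L$. Give $\mathbb R^k$ the inner product of $L^2(\theta)$. Let $s^1,\dots,s^q$ be an orthonormal basis of $\{s\in N_w:\theta\cdot s=0\}$. Choose $g\in N_w$ orthogonal to them, with $\theta\cdot g=1$. By (12), the leaf has a parametrization

$$\xi(\tau)=\log\theta+\sum_a\tau_as^a-\psi(\tau)g,\qquad \psi(0)=0 .$$

Differentiate $\sum_xe^{\xi_x(\tau)}=1$ three times at $\tau=0$. This gives $\psi'=0$, $\psi''=\mathrm{Id}$ and $\theta\cdot\xi'''=-T$, where $T_{abc}=\sum_x\theta_xs_x^as_x^bs_x^c$. In these coordinates $\kappa_x=(s_x^1,\dots,s_x^q)$, and the quantity in (7) is

$$Q_{xz}=-T(\kappa_x,\kappa_x,\kappa_z)-2g_x\,\kappa_x\cdot\kappa_z-g_z|\kappa_x|^2 .$$

Therefore

$$\sum_{x,z}\theta_x\theta_z\,s_x^as_z^b\,Q_{xz}=-\sum_{i,j}T_{ija}T_{ijb}-2\sum_x\theta_xg_xs_x^as_x^b ,$$

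which is symmetric in $a,b$. The same contraction of (13) now gives $\sigma_{ab}=0$. Hence $\mathsf D_{xz}\Psi_L(\theta(u))=0$ for every $u\in L$.

By (12), counts near $\theta$ whose critical point is $u_1\in L$ have the form $t\,\theta(u_1)+\nu$, with $t$ near $1$ and $\nu\in N_w^\perp$. The function $\Psi_L$ is homogeneous, and translation by $N_w^\perp$ does not change its gradient. So $\mathsf D_{xz}\Psi_L=0$ on a full neighborhood of $\theta$. The other hypotheses of Lemma 1 follow from $\Psi_L=\nu\cdot\xi$ and $\nabla\Psi_L=\xi$.

**Step 4: the leaves are translates of one another.** By (12), the derivatives of $\Psi_L$ at $\theta(u)$ depend continuously on $(w,u)\in\Sigma$. So the integers $c_A$ of Lemma 1 are constant on $\Sigma$. Each $\xi(L_w)$ is locally the image of

$$\nabla\Psi_{L_w}(\nu)=\gamma(w)+\sum_Ac_A1_A\log\nu(A).\tag{14}$$

Let $N=\mathrm{span}\{1_A:c_A\ne0\}$, which is nonzero because $q\ge1$. The functions $1$ and $\log\nu(A)$ are linearly independent, so (12) and (14) give $N\subset N_w$. Conversely, $N$ contains the tangent space $\{s\in N_w:\theta\cdot s=0\}$ and an indicator outside it. Hence $N_w=N$ for all $w$, and $F\subset w_0+N^\perp$.

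Put $\alpha=-w_0$. Since $\ell(w,\cdot)$ and $(w-w_0)\cdot\xi$ are constant on $L_w$,

$$\phi-\alpha\cdot\xi\quad\text{is constant on every leaf.}\tag{15}$$

**Step 5: $\sigma=0$.** Let $\xi_*(\tau)$ parametrize $\xi(L_{w_0})$, with $\xi_*(0)=\xi(u_0)$, and write $\Psi_*=\Psi_{L_{w_0}}$. Let $v\mapsto u(v)$ parametrize a $(d-q)$-dimensional manifold through $u(0)=u_0$, transverse to $V$. Each $u(v)$ lies on a nearby leaf, because $\Sigma\to U$ is a submersion. Put

$$\zeta(v)=\xi(u(v))-\nabla\Psi_*(\theta(u(v))).$$

By (14), that leaf is locally $\xi_*(\tau)+\zeta(v)$. Analytic continuation in $\tau$ shows that $\xi_*(\tau)+\zeta(v)\in\xi(U)$ for all $(\tau,v)$ near $0$. At $v=0$, the derivative of $\zeta$ differs from that of $\xi(u(v))$ by vectors tangent to the leaf. So $(\tau,v)$ are coordinates on $U$ near $u_0$.

By (15), in these coordinates

$$\ell(\mu,u)=(\mu+\alpha)\cdot\xi_*(\tau)+\ell_2(\mu,v)$$

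for an analytic function $\ell_2$. At $\mu=w_0$ the first term vanishes, and $J$ has corank $q$. So the Hessian of $\ell_2$ in $v$ is nonsingular there, and its critical value $\Psi_2$ is analytic near $w_0$.

For small $t>0$, near the point $(w_0+t\theta(u_0),u_0)$ we have $\Psi(\mu)=\Psi_*(\mu+\alpha)+\Psi_2(\mu)$, where $\Psi_*$ is extended by homogeneity. Since $\mathsf D_{xz}\Psi_*=0$, equation (8) shows that $\sigma(a_x,a_z)$ stays bounded as $t\downarrow0$.

Let $h\in V$, and let $h_1$ be any eigenvector of $I^{-1}J$ at $(w_0,u_0)$, with eigenvalue $\chi_1$. Because the $s_x$ span $\mathbb R^d$, the quotient $\sigma(h,h_1)/(t(t+\chi_1))$ stays bounded. Hence $\sigma(h,\cdot)=0$.

The eigenvalue $\chi$ was arbitrary, and the eigenspaces span $\mathbb R^d$. So $\sigma$ vanishes at $u_0$. The point of $O$ was also arbitrary, so $\sigma=0$ on an open set, and then on $U$.

**Step 6: removing a coin.** By Lemma 1, there are nonempty sets $A_0\subsetneq B$ whose indicators lie in $N$. Put $A_1=B\setminus A_0$, so that $1_{A_1}\in N$ too. Let $y=\theta(A_0)/\theta(B)$, with value $y_0$ at $u_0$.

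Rescale $\theta$ on $A_0$ and on $A_1$, keeping $\theta(B)$ and the coordinates outside $B$ fixed. This changes $y$, and by (12) it moves $\theta$ within a leaf. Together with coordinates $v$ on the slice $\{y=y_0\}$, and using (15), we obtain

$$\xi=1_{A_0}\log\frac y{y_0}+1_{A_1}\log\frac{1-y}{1-y_0}+\tilde\xi(v),$$

$$\phi=\alpha(A_0)\log y+\alpha(A_1)\log(1-y)+\tilde\phi(v).$$

The slice $(\tilde\xi,\tilde\phi)$ is a penalized model of dimension $d-1$. Its critical value differs from $\Psi$ by a sum of functions of $\mu(A_0)$, of $\mu(A_1)$ and of $\mu(B)$. So it satisfies (8) with $\sigma=0$.

The induction hypothesis now gives (9) on an open set, with $p$ of the form (2). The identity $\sum_xp_x(y)=1$ is polynomial, so it holds for all $y$. ∎

## Appendix B. Proof of Theorem 1

The next lemma passes from integer counts to real counts.

**Lemma 2.** *Let $G$ be a polynomial in finitely many functions $\mu\mapsto\mathbb E[W\theta^\mu]$, where $\mathbb E[|W|\theta^\mu]<\infty$ for all $\mu\in(0,\infty)^k$. If $G$ vanishes at all integer vectors whose entries are at least $n_0\geq1$, then $G=0$ on $(0,\infty)^k$.*

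*Proof.* Write $\mu=n_01_{\mathcal X}+\nu$. Each of the given functions has the form $\int t^\nu\rho(dt)$ for a finite signed measure $\rho$ on $(0,1]^k$. Products correspond to multiplicative convolutions, so $G$ has the same form. Its measure has zero moments and therefore vanishes, by the Weierstrass theorem. Thus $G=0$ for all real $\nu\ge0$. Finally, $G$ is analytic on $(0,\infty)^k$. ∎

**(d)$\Rightarrow$(a) and (c).** Given counts $\mu$, the $Y_i$ are independent Beta variables with parameters $t_{ij}=\alpha_{ij}+\mu(A_{ij})$. Since $p$ is affine in each coordinate,

$$m(\mu)=p(\hat y),\qquad\hat y_i=\frac{t_{i0}}{t_{i0}+t_{i1}} .\tag{16}$$

By the Cauchy–Schwarz inequality,

$$f^\top Rf=\sum_i\left(\frac{f(A_{i0})^2}{t_{i0}}+\frac{f(A_{i1})^2}{t_{i1}}-\frac{f(A_i)^2}{t_{i0}+t_{i1}}\right)\ge0 .$$

Each $K_n$ is finite, so (4) gives (a). For (c), define $\varphi(p(y))$ as the penalty in (9), and put $\varphi=-\infty$ outside the image of $p$.

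**(a)$\Rightarrow$(b).** This is immediate, since every sample has positive probability under $f_0$.

**(c)$\Rightarrow$(b).** The maximal value in (c) is a finite convex function of $\mu$. It has the continuous subgradient $\log m(\mu)$, which is therefore its gradient. So $R$ is its Hessian and is positive semidefinite. Now apply (4).

**(b)$\Rightarrow$(d).** Write $r=\log m$, an analytic map on $(0,\infty)^k$ with Jacobian $R$.

**Step 1: an estimating equation.** Since $\sum_xm_x=1$, we have $m^\top R=0$. Let $\mu$ be an integer vector with entries at least $n_0$. By (4) and homogeneity, $f^\top Rf\ge0$ for every positive vector $f$. Taking $f=m+\epsilon h$ gives

$$\epsilon\,h^\top Rm+\epsilon^2\,h^\top Rh\ge0$$

for every $h\in\mathbb R^k$ and all small $\epsilon$ of either sign. Hence $Rm=0$, and $R+R^\top$ is positive semidefinite. If $Rh=0$, then $h^\top(R+R^\top)h=0$, and so $R^\top h=0$. Thus $\ker R=\ker R^\top$ at these integer points.

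Let $d$ be the largest rank of $R$ on $(0,\infty)^k$. After clearing positive denominators, apply Lemma 2 to the entries of $Rm$ and to the minors of order $d+1$ of the stacked matrix $\binom{R}{R^\top}$. We obtain $Rm=0$ everywhere, and $\ker R=\ker R^\top$ wherever $R$ has rank $d$. The first identity says that $m$ is constant along its own integral curves, which is (5).

If $d=0$, then $m$ is constant. Each $\theta_x$ then has zero posterior variance, so $\Pi$ is a point mass. Assume from now on that $d\ge1$.

By the constant rank theorem, $r=\xi\circ u$ on some open set $\Omega$. Here $u$ is an analytic submersion with connected fibers onto a ball $U\subset\mathbb R^d$, and $\xi$ is an analytic embedding. The tangent space of a fiber is $\ker R=\ker R^\top$, which is orthogonal to the range of $\xi'$. So $\mu\cdot\xi'(u)$ is constant on each fiber. Thus there is an analytic map $\beta:U\to\mathbb R^d$ with

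$$\mu\cdot\xi'(u(\mu))+\beta(u(\mu))=0,\qquad\mu\in\Omega .\tag{17}$$

**Step 2: large counts.** Fix $\mu_0\in\Omega$, and put $u_0=u(\mu_0)$ and $\theta_0=m(\mu_0)$. The equation

$$w\cdot\xi'(u)+\epsilon\beta(u)=0\tag{18}$$

holds at $(\epsilon,w,u)=(0,\theta_0,u_0)$, where its derivative in $u$ is $-I$. So it has a locally unique analytic solution $\hat u(\epsilon,w)$ on a small ball around $(0,\theta_0)$. Put $\rho=\xi\circ\hat u$.

Fix a large $t$ such that $-1/t$ is not an eigenvalue of the Jacobian of $m$ at $\mu_0$. For $\mu$ near $\mu_0$ and $\epsilon$ near $1/t$, set $w=\epsilon(\mu+t\,m(\mu))$. These pairs $(\epsilon,w)$ fill an open subset of the ball. By (17), $\hat u(\epsilon,w)=u(\mu)$. By (5),

$$\rho(\epsilon,w)=r(w/\epsilon).$$

Analyticity extends this equality to the whole half-ball $\epsilon>0$.

The definition of $m$ gives $m_x(\mu)\,m_z(\mu+e_x)=m_z(\mu)\,m_x(\mu+e_z)$. Hence, near $(0,\theta_0)$,

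$$\rho_z(\epsilon,w+\epsilon e_x)-\rho_z(\epsilon,w)=\rho_x(\epsilon,w+\epsilon e_z)-\rho_x(\epsilon,w).\tag{19}$$

**Step 3: $\beta$ is a gradient.** Use the notation of Appendix A for the model $(\xi,0)$, with critical value $\Psi_0$. Then $\rho(0,\cdot)=\nabla\Psi_0$. Differentiating (18) in $w_x$ gives

$$\partial_x\rho_z=s_z^\top(J-\epsilon\beta')^{-1}s_x=s_z^\top J^{-1}s_x+\epsilon\,a_z^\top\beta'a_x+O(\epsilon^2),$$

where all quantities are evaluated at $(w,\hat u(\epsilon,w))$. The first term is symmetric in $x,z$. So the coefficient of $\epsilon^2$ in (19) gives

$$\mathsf D_{xz}\Psi_0=2\,a_x^\top(\beta'-\beta'^{\top})a_z .$$

This is (8). By Proposition 1, $\beta'$ is symmetric. Since $U$ is a ball, $\beta=\phi'$ for an analytic function $\phi$.

**Step 4: the penalized model.** Now $\rho=\nabla_w\Psi_\epsilon$, where $\Psi_\epsilon(w)=w\cdot\xi(\hat u)+\epsilon\phi(\hat u)$. Put $G(\epsilon,w)=\mathsf D_{xz}\Psi_\epsilon(w)$. The difference of the two sides of (19) equals

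$$\epsilon^2\int_0^1\!\!\int_0^sG\big(\epsilon,\ w+\epsilon te_x+\epsilon(s-t)e_z\big)\,dt\,ds .$$

Suppose that $G_n(w)\epsilon^n$ were the first nonzero term in the expansion of $G$ in powers of $\epsilon$. The difference would then be $\tfrac12G_n(w)\epsilon^{n+2}+O(\epsilon^{n+3})$, contrary to (19). Hence $G=0$.

For $\epsilon>0$ we have $\Psi_\epsilon(w)=\epsilon\Psi(w/\epsilon)$, where $\Psi$ is the critical value of $(\xi,\phi)$. So $(\xi,\phi)$ satisfies (8) with $\sigma=0$. Proposition 1 gives (9) on a nonempty open subset of $U$.

**Step 5: recovering the prior.** In the coordinates (9), equation (17) reads $t_{i0}(1-y_i)=t_{i1}y_i$, where $t_{ij}=\alpha_{ij}+\mu(A_{ij})$. So (16) holds on an open set. By analyticity, it holds on $(0,\infty)^k$ wherever its denominators are nonzero.

Choose an integer $n_1\ge1$ with $\alpha_{ij}+n_1>0$ for all $i,j$, and put $\mu_1=n_11_{\mathcal X}$. The posterior $\Pi_{\mu_1}$ has the same predictive distributions as the Beta coin prior with parameters $\alpha_{ij}+\mu_1(A_{ij})$. The two laws have the same moments on a bounded set, so they are equal.

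Dividing by $\theta^{\mu_1}$ shows that $\Pi$ is proportional to the image under $p$ of the measure

$$\prod_iy_i^{\alpha_{i0}-1}(1-y_i)^{\alpha_{i1}-1}\,dy\qquad\text{on }(0,1)^d .$$

Since $\Pi$ is finite, every $\alpha_{ij}$ is positive. This proves (d). ∎

## Appendix C. Proof of Theorem 2

A Pólya Tree is a Beta coin prior, so it is monotone.

Conversely, let $\Pi$ be monotone, and hence a Beta coin prior. For $x\in A_i$, let $A_i^x$ be whichever of $A_{i0},A_{i1}$ contains $x$. By (2), (3) and continuity, every $\theta$ in the support satisfies

$$\frac{\theta_x}{\theta(\mathcal X)}=b_x\prod_{i:\,x\in A_i}\frac{\theta(A_i^x)}{\theta(A_i)} .$$

Both sides are homogeneous of degree zero, and the support has interior. So this is an identity of rational functions on $\mathbb R^k$.

Fix $x$, and draw an arrow $A_i\to A_i^x$ for each $i$ with $x\in A_i$. By unique factorization, every set has as many incoming as outgoing arrows, with two exceptions: $\mathcal X$ has one extra outgoing arrow, and $\{x\}$ has one extra incoming arrow. Arrows strictly decrease cardinality, so there are no cycles. The arrows therefore form a single path from $\mathcal X$ to $\{x\}$.

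The arrows leaving a set $A\ni x$ correspond to all the coins with $A_i=A$. Thus exactly one coin splits $\mathcal X$, exactly one splits each resulting set that is not a singleton, and so on. Every coin appears, because it lies on the path of each $x\in A_i$. The coins are therefore the splits of a binary tree. By (3), the split ratios are the independent Beta variables $Y_i$. ∎

## Appendix D. Proof of Theorem 3

**(b)$\Rightarrow$(a).** The vector $\theta^{(j)}$ is a finite Pólya Tree, independent of the conditional densities in the cells. So its posterior is the one obtained from the cell counts, and Theorem 2 gives (a).

**(a)$\Rightarrow$(b).** Fix $j$.

**Step 1: only the cell counts matter.** For $B\in\mathcal P_j$, put $H_B(\mathbf x)=\mathbb E[\log\theta(B)\mid\mathbf X_n=\mathbf x]$. For almost every $\mathbf x$, the predictive density $m$ is positive almost everywhere. Moreover, the function

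$$M(z,B)=H_B(\mathbf x,z)-H_B(\mathbf x)$$

is bounded above and has mean zero under $m$. The supermartingale inequality for the truth $f$ reads

$$\mathcal Q(f):=\sum_Bf(B)\int M(z,B)f(z)\,d\lambda(z)\ge0 .$$

For almost every $\mathbf x$, this holds simultaneously for a countable $L_1$-dense family of bounded positive densities. By Fatou's lemma it then holds for every positive density, and by homogeneity for all positive multiples of one.

Take $f=m(1+\epsilon h)$ with $h$ bounded. The term linear in $\epsilon$ must vanish, and therefore

$$\sum_B\Big(\int_Bmh\,d\lambda\Big)\int M(\cdot,B)\,mh\,d\lambda\ge0 .$$

Now take $h=1_B+sg$, where $s\in\mathbb R$ and $g$ is bounded with $\int_Cmg\,d\lambda=0$ for every $C\in\mathcal P_j$. Since $s$ is arbitrary, $\int M(\cdot,B)\,mg\,d\lambda=0$. So $M(\cdot,B)$ is almost everywhere constant on each cell.

Thus $H_B$ depends on its last argument only through its cell. By symmetry, the same holds for every argument. Hence $H_B$ is the posterior mean of $\log\theta(B)$ given the cell counts. Taking $f_0$ to be a histogram shows that the law of $\theta^{(j)}$ is monotone. By Theorem 2, it is a finite Pólya Tree.

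**Step 2: successive levels are independent.** Let $W$ be a product of $n$ variables $\theta(C\mid B)$, with $C\in\mathcal P_{j+1}$ and $C\subset B\in\mathcal P_j$. Put $Z_W(\mu)=\mathbb E[W(\theta^{(j)})^\mu]$ and $Z=Z_1$.

For integer $\mu$ with entries at least $n$, the variable $W(\theta^{(j)})^\mu$ is the probability, given $\theta$, of a rectangle of samples with cell counts $\mu$. By Step 1, $\partial_BZ_W/Z_W=\partial_BZ/Z$ at these points. By Lemma 2, $Z_W/Z$ is constant on the positive orthant. Letting $\mu\to0$ identifies the constant as $\mathbb E[W]$.

All mixed moments therefore factorize. So $\theta^{(j)}$ is independent of the family $(\theta(C\mid B))$.

**Step 3: the trees can be joined.** Regard the cells of $\mathcal P_{j+1}$ as points. For any binary tree on them, with split ratios $y_i$, the measure $\prod_idy_i/(y_i(1-y_i))$ equals $d\theta/\prod_C\theta(C)$. With respect to this measure, $\theta^{(j+1)}$ has a density proportional to

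$$\prod_A\theta(A)^{\eta_A},\qquad\sum_A\eta_A=0,$$

where $A$ runs over the nodes of its tree. By Step 2, this density is a function of $\theta^{(j)}$ times a function of the conditional probabilities.

Suppose that a node $A$ is neither contained in a cell of $\mathcal P_j$ nor a union of such cells. Then it meets some cell $B$ in a proper nonempty subset, and it meets another cell $B'$. Choose cells $C\subset A\cap B$ and $C'\subset B\setminus A$ of $\mathcal P_{j+1}$. The derivative of the log-density along $e_C-e_{C'}$ is

$$\sum_{A'}\eta_{A'}\,\frac{1_{A'}(C)-1_{A'}(C')}{\theta(A')} .$$

By the factorization, this rational function is unchanged when the coordinates in $B'$ are multiplied by a common positive factor. Such rescalings move the hyperplane $\theta(A)=0$ through infinitely many positions. So the function has no pole there, and $\eta_A=0$.

It follows that any two sets among the nodes with $\eta_A\ne0$ and the cells of $\mathcal P_j$ are nested or disjoint. Extend this family to a binary tree. In the split ratios of that tree, the density is a product of powers of $y_i$ and $1-y_i$. So these ratios are independent Beta variables.

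In particular, the vectors $(\theta(C\mid B))_{C\subset B}$, for $B\in\mathcal P_j$, are independent finite Pólya Trees, and they are independent of $\theta^{(j)}$. Since $j$ is arbitrary, (b) follows.

**(a)$\Rightarrow$(c).** Let $j\to\infty$ and use monotone convergence. The initial value $K_0$ is finite by Assumption 2.

**(c)$\Rightarrow$(a).** For almost every $\mathbf x$, define

$$M(z,x)=\mathbb E[\log\theta(x)\mid\mathbf x,z]-\mathbb E[\log\theta(x)\mid\mathbf x]=\frac{\mathrm{Cov}(\theta(z),\log\theta(x)\mid\mathbf x)}{m(z)} .$$

The numerator is bounded, by Assumption 2 and Hölder's inequality. By Jensen's inequality, $m(z)\ge\exp\mathbb E[\log\theta(z)\mid\mathbf x]$, which is bounded away from zero. So $M$ is bounded. Using a countable dense family as before, (c) gives $\iint f(z)M(z,x)f(x)\,d\lambda\,d\lambda\ge0$ for every density $f$, for almost every $\mathbf x$.

Let $B_x$ be the cell of $\mathcal P_j$ that contains $x$, and write $\theta(x)=\theta(B_x)\vartheta(x)$. The vector $\theta^{(j)}$ and the function $\vartheta$ remain independent under the posterior. Hence

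$$M(z,x)=R_{B_zB_x}+\frac{\mathrm{Cov}(\vartheta(z),\log\vartheta(x)\mid\mathbf x)}{\mathbb E[\vartheta(z)\mid\mathbf x]},$$

where $R$ is the matrix in (4) for the law of $\theta^{(j)}$.

Take $f(z)=\pi_{B_z}\mathbb E[\vartheta(z)\mid\mathbf x]$, for any probability vector $\pi$ on $\mathcal P_j$. Since $\int_B\vartheta\,d\lambda=1$ for every cell $B$, the second term integrates to zero. We obtain $\pi^\top R\pi\ge0$. By tail-freeness and (4), this is (a). ∎
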